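\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{NEARLY LINEAR TIME POSTERIOR SAMPLING FOR SPATIALLY CORRELATED SELF-EXCITING MODELS IN ANY DIMENSION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Counts on a space-time lattice are often modeled by adding self-excitation to a log-Gaussian background. However, the posterior of the latent field is then no longer log-concave, and the usual guarantees for Bayesian computation do not apply. In this manuscript we show that, for data generated by the model, the posterior given $N$ counts can be sampled to total variation error $\delta$ with one draw from the prior and $O(N^{1+\gamma}\delta^{-\gamma})$ Gibbs updates of bounded size, for any $\gamma>0$. The result covers well-conditioned conditional auto-regressive priors with positive dependence on lattices of any dimension, so the latent field may evolve in time. Each count must have a monotone likelihood ratio in its latent variable, but may depend on earlier counts in any way. Neither the spatial dependence nor the excitation is assumed to be weak. We also approximate the likelihood, and sample the joint posterior of the field and the parameters, in polynomial time. Finally, we show that for arbitrary data, approximating the likelihood is \#BIS-hard.
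\end{abstract}

\end{frontmatter}

\section{Introduction}

Clustering in crime or disease counts can come from an unobserved environment or from the events themselves. The spatially correlated self-exciting (SCSE) model of Clark and Dixon \cite{clark} allows for both. Each count is Poisson with mean $e^{X}+\psi$, where $X$ is a coordinate of a latent conditional auto-regressive (CAR) field \cite{besag} and $\psi$ carries the effect of the past. Those authors identify computing time as the main obstacle to using the model. They call for faster methods in the spirit of \cite{rue}, and they raise the possibility of a latent field that evolves in time. Laplace approximations, though, can be seriously biased in this setting \cite{clarklaplace}.

The difficulty is visible in a single count $y$. Its log-likelihood satisfies
\begin{equation}
\frac{d^2}{dx^2}\left\{y\log(e^x+\psi)-e^x\right\}=\frac{y\psi e^x}{(e^x+\psi)^2}-e^x .\label{eq:curv}
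\end{equation}
Without excitation this is negative, so the posterior is log-concave and polynomial time algorithms are available \cite{lovasz}. With excitation, \eqref{eq:curv} equals $y/4-\psi$ at $e^x=\psi$. A large count can be attributed to the background or to earlier events, and the posterior can have many interacting modes.

In the filtering literature, the standard particle filter is known to need exponentially many particles as the lattice grows \cite{snyder}. The local filters of \cite{rvhlocal} avoid this when interactions are weak. Without that assumption, conditioning on data can create long range dependence. This was shown in \cite{rvhphase}, which also proves a qualitative positive result: certain monotone fields remain mixing given conditionally independent observations.

The closest algorithmic work concerns the Ising model with independent random fields. El Alaoui, Eldan, Gheissari and Piana \cite{eegp} obtain a polynomial time sampler on $\mathbb{Z}^d$ by assuming weak spatial mixing in expectation. Their exponent depends on the model, and their nearly linear bound assumes strong spatial mixing. The polynomial result is extended to graphs of stretched exponential growth in \cite{han}. As \cite{eegp} explains, the plane is special, since a direct cut-width argument is polynomial there but not for $d\ge3$. A field on a map that evolves in time has $d=3$. Furthermore, our variables are unbounded, and the data acting on them are dependent through both the field and the excitation.

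In this manuscript, we prove that the posterior can be sampled in nearly linear time in any dimension, with no mixing assumption on the posterior and no stability assumption on the excitation. This is our main result, Proposition~\ref{p:online}. It rests on the fact that the influence of a boundary is a supermartingale as the counts arrive, and that products of such influences over separated regions are supermartingales too. This replaces the independence on which coarse-graining arguments usually rely. We further treat the likelihood and unknown parameters, and show that a guarantee for arbitrary data is unlikely to exist.

\section{General Model}

The latent field is indexed by the $n$ vertices of a graph with vertex set $V$. A vertex may be a location or a location-time pair. We write $B(i,r)$ for the ball of radius $r$ about $i$ in graph distance, $\mu(f)$ for $\int f\,d\mu$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We make three assumptions.

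\begin{itemize}
\item[(A1)] $|B(i,r)|\le\Gamma(r)$ for all $i$ and $r$, where $\Gamma\geq2$ is nondecreasing and $\log\Gamma(r)=o(r)$.

\item[(A2)] $X\sim\pi=\mbox{Gau}(\alpha,Q^{-1})$. For $i\ne j$, the coupling $J_{ij}=-Q_{ij}$ is nonnegative, and is zero unless $i$ and $j$ are neighbors. The condition number of $Q$ is at most $\chi$.

\item[(A3)] The counts $Y_1,\dots,Y_N$ are attached to fixed vertices $i_1,\dots,i_N$, which may repeat, and
\[
P(Y_k=y\mid X,Y_{<k})=\ell_k(y\mid X_{i_k},Y_{<k})>0 .
\]
For every history and every $x<x'$, the ratio $\ell_k(y\mid x',Y_{<k})/\ell_k(y\mid x,Y_{<k})$ is nondecreasing in $y$.
\end{itemize}

The posterior after $k$ counts is
\begin{equation}
\mu_k(dx)=\frac1{Z_k}\,\pi(dx)\prod_{l\le k}\ell_l(Y_l\mid x_{i_l},Y_{<l}),\label{eq:post}
\end{equation}
where $Z_k$ is the likelihood. We put $\mu=\mu_N$ and $Z=Z_N$. Unless stated otherwise, expectations average over data drawn from the model. Positive constants $C$ and $c$ depend only on $\Gamma$ and $\chi$ and may change between appearances. A subscript marks any further dependence.

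\subsection{Self-Exciting Models and Related Models}\label{s:examples}

Every subset of $\mathbb{Z}^d$ satisfies (A1), as does the product of any graph satisfying (A1) with a time axis. For an adjacency matrix $\mathbf{C}$ without isolated vertices, the weighted CAR prior
\begin{equation}
Q=\sigma^{-2}\{\mbox{diag}(\mathbf{C}\ind)-\zeta\mathbf{C}\},\qquad 0\le\zeta<1,\label{eq:car}
\end{equation}
satisfies (A2) with $\chi=2\Gamma(1)/(1-\zeta)$.

For (A3), list the counts in time order and suppose
\begin{equation}
Y(s,t)\sim\mbox{Pois}\left(a(s,t)\exp\{X_{i(s,t)}+\epsilon(s,t)\}+\psi(s,t)\right).\label{eq:model}
\end{equation}
Here $a>0$ and $\psi\ge0$ are arbitrary functions of earlier counts, and the $\epsilon(s,t)$ are independent $\mbox{Gau}(0,\sigma_\epsilon^2)$ variables. The Poisson family and the Gaussian location family have monotone likelihood ratios, and composition preserves this property \cite{karlin}. Hence (A3) holds. The excitation may be nonlinear, may cross between locations, and may have unlimited memory.

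The SCSE model has intensity
\begin{equation}
\lambda(s,t)=\exp\{X(s)+\epsilon(s,t)\}+\eta Y(s,t-1)+\kappa\lambda(s,t-1).\label{eq:scse}
\end{equation}
Given its initial values, it has the form \eqref{eq:model} when $\kappa=0$. It also has this form when $\sigma_\epsilon=0$, with $a(s,t)=1+\dots+\kappa^{t-1}$, which is the case simulated in \cite{clark}. Taking $a=1$ and $\psi(s,t)=\eta\sum_{j\ge1}\kappa^{j-1}Y(s,t-j)$ gives a spatial version of the model of \cite{mohler}, for any $\kappa\geq 0$ and $\sigma_\epsilon$. Placing \eqref{eq:car} on the space-time graph makes the precision block tridiagonal in time, so that the latent field is a first order vector auto-regression.

\section{Posterior Properties}

\subsection{Second Order Properties}

We begin by showing that, on average, the counts never strengthen dependence in the field. For $B\subset V$, let $H^B=-Q_{BB}^{-1}Q_{BB^c}$. Let $\tilde\mu^B$ be the conditional law of $X_B$ under $\mu$ given $X_{B^c}=\alpha_{B^c}$. It involves only the likelihood factors attached to $B$.

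\begin{proposition}\label{p:cov}
On any finite graph, (A2) and (A3) imply
\[
\Cov(X_i,X_j\mid Y)\ge0,\qquad E\left[\Cov(X_i,X_j\mid Y)\right]\le(Q^{-1})_{ij}.
\]
For $i\in B$, the expected Wasserstein-1 distance between the laws of $X_i$ under $\mu$ and under $\tilde\mu^B$ is at most $\sum_{j\notin B}H^B_{ij}\,E|X_j-\alpha_j|$.
\end{proposition}

A proof is given in \ref{a:cov}. For the prior \eqref{eq:car}, $H^B_{i\cdot}$ is the exit distribution of a random walk that survives each step with probability $\zeta$. Restricting the computation to $B(i,r)$ therefore costs at most $\zeta^{r+1}\max_j\Var(X_j)^{1/2}$, whatever the excitation.

\subsection{Clusters of Posterior Uncertainty}\label{s:clusters}

For computation we need to bound the volume of the regions that move together. Given $Y$, draw $X$ and $X'$ independently from $\mu$ and put $D=X-X'$. Then declare each edge $\{i,j\}$ \emph{open}, independently, with probability
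\begin{equation}
1-\exp\{-J_{ij}(D_iD_j)_+\}.\label{eq:open}
\end{equation}
This is the two-replica cluster construction of \cite{redner,sheffield}, a version of which is used for random fields in \cite{ahp}. Let $\cl_i$ be the cluster of vertices joined to $i$ by open paths. From here on we rescale $X$ so that the largest eigenvalue of $Q$ is one, and we set $\wt(A)=\sum_{j\in A}(1+D_j^2)$.

\begin{proposition}\label{p:cluster}
Under (A1)--(A3), $P(\wt(\cl_i)>w)\le Ce^{-cw}$ for all $i$ and $w>0$. Moreover, the expected total variation distance between the posterior law of $(X_i,X_{B(i,r)^c})$ and the product of its two marginals is at most $Ce^{-cr}$.
\end{proposition}

The proof is in \ref{a:cluster}.

\section{Bayesian Inference}

A \emph{block update of radius $R$} redraws the field on a subset of a ball of radius $R$ from its full conditional distribution. Its dimension is at most $\Gamma(R)$, regardless of $n$. We measure cost by the number of such updates. Throughout, $0<\delta\le1/2$.

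\subsection{Block Gibbs Sampling}

Let $P$ be the kernel that picks a vertex $u$ uniformly and redraws $X_{B(u,R)}$ under $\mu$.

\begin{proposition}\label{p:gibbs}
Assume (A1)--(A3). For every $\gamma>0$ there is $R=R(\gamma,\Gamma,\chi)$ such that
\[
E\Big[\sup_{|g|\le1}\Var_\mu(P^mg)\Big]\le\delta\qquad\mbox{for all }m\ge C_\gamma\, n\,(n/\delta)^\gamma .
\]
\end{proposition}

The proof, in \ref{a:gibbs}, establishes a weak Poincar\'e inequality by switching one cluster at a time. This device also appears in work of Galanis and \v{S}tefankovi\v{c} \cite{gs} on low temperature spin systems. The arbitrarily small exponent comes from cutting each cluster into bounded pieces along edges that carry a small fraction of its weight.

\subsection{A Sequential Sampler}

Proposition~\ref{p:gibbs} gives fast convergence from a warm start, which we obtain by introducing the counts one at a time, as in \cite{chopin}. Draw $\xi_0\sim\pi$. When $Y_k$ arrives, form $\xi_k$ from $\xi_{k-1}$ as follows.
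\begin{enumerate}
\item Redraw coordinate $i_k$ from its full conditional under $\mu_k$.
\item Hold the field fixed outside the window $W=B(i_k,r)$, and run $m$ steps of the block Gibbs sampler for $\mu_k$ on the subgraph induced by $W$.
\end{enumerate}

\begin{proposition}\label{p:online}
Assume (A1)--(A3). For every $\gamma>0$ one can choose $R=R(\gamma,\Gamma,\chi)$, $r\le C\log(N/\delta)$ and $m\le C_\gamma(N/\delta)^\gamma$ so that
\[
E\Big[\max_{k\le N}\big\|P(\xi_k\in\cdot\mid Y)-\mu_k\big\|\Big]\le\delta .
\]
The sampler uses one draw from the prior and at most $C_\gamma N^{1+\gamma}\delta^{-\gamma}$ block updates.
\end{proposition}

A proof is given in \ref{a:online}. The prior draw is also nearly linear in $n$: truncating the power series of $Q^{-1/2}$ in $I-Q$ after $C\log(n/\delta)$ terms adds an error of at most $\delta$. The sampler tracks the law of the entire space-time field, so it solves the filtering and smoothing problems together.

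\subsection{The Likelihood and Unknown Parameters}

Now let the model depend on a parameter $\theta$ in a bounded set $\Theta\subset\mathbb{R}^p$. Write $P_\theta$ for the law of $Y$ and $\Pi$ for a prior from which we can sample. We assume that for some $b\geq1$, all $\theta,\theta'\in\Theta$ and all $0<\rho\le1$,
\begin{equation}
\|P_\theta-P_{\theta'}\|\le(bN)^b|\theta-\theta'|,\qquad \Pi\{\vartheta:|\vartheta-\theta|\le\rho\}\ge\rho^p/b.\label{eq:reg}
\end{equation}

\begin{proposition}\label{p:lik}
Suppose (A1)--(A3) hold for every $\theta$, with the same $\Gamma$ and $\chi$.

(i) For fixed $\theta$, $(nN/\delta)^C$ prior draws, block updates and one-dimensional integrals yield an estimate $\hat Z$ that is unbiased for every data set and satisfies $E|\hat Z/Z-1|\le\delta$.

(ii) Under \eqref{eq:reg}, $(nN/\delta)^{C_{b,\Theta}}$ such operations yield a pair $(\hat\theta,\xi)$ such that, for every true value $\theta_0\in\Theta$, the expected total variation distance between its law given $Y$ and the joint posterior of $(\theta,X)$ is at most $\delta$.
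\end{proposition}

Part (ii) requires neither identifiability nor a unimodal posterior for $\theta$. The proof is in \ref{a:lik}, where we also check the first condition in \eqref{eq:reg} for the SCSE model.

\subsection{Arbitrary Data}

The problem \#BIS is to count the independent sets of a bipartite graph. It is widely conjectured to have no fully polynomial randomized approximation scheme (FPRAS).

\begin{proposition}\label{p:hard}
There are fixed $\Gamma$ and $\chi$ with the following property. Consider \eqref{eq:scse} under (A1) and (A2), with $\eta=1/2$ and $\kappa=\sigma_\epsilon=0$, observed for one period at a subset of the vertices. If $Z$ has an FPRAS valid for every data set, even with the counts written in unary, then so does \#BIS.
\end{proposition}

The proof is in \ref{a:hard}. For $\eta=0$ the same integral is log-concave, so the hardness is caused by self-excitation.

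\section{Discussion}

These results concern how cost grows with the size of the data. The constants are large and deteriorate as $\zeta\uparrow1$. They give no practical run length at the value $\zeta=0.999$ used for the Chicago burglaries in \cite{clark}, and the intrinsic CAR prior is excluded.

Two restrictions on the model should also be noted. When $\kappa$ and $\sigma_\epsilon$ are both positive in \eqref{eq:scse}, as in the Chicago fit, old noise terms persist in the intensity and we have not established (A3). Also, many vector auto-regressions have positive off-diagonal precision entries and so violate (A2). Finally, although Proposition~\ref{p:cov} holds on every graph, we do not know whether Proposition~\ref{p:cluster} extends to graphs of exponential growth.

\section{Conclusion}

Self-excitation turns a log-concave inference problem into one that is \#BIS-hard in the worst case. We have shown that the model rarely produces hard cases. For its own data, the posterior of a latent field in any number of dimensions can be followed count by count at nearly linear total cost. It would be useful to know how much misspecification this conclusion can tolerate.

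\appendix

\section{Proof of Proposition \ref{p:cov}}\label{a:cov}

Call a density \emph{attractive} if it has the form
\[
\prod_i\rho_i(x_i)\exp\Big(\sum_{\{i,j\}}J_{ij}x_ix_j\Big),\qquad J_{ij}\ge0 .
\]
Every $\mu_k$ is attractive, as are its conditional laws given some coordinates and its tilts by $e^{h\cdot x}$. We use the FKG inequality \cite{kr}: under an attractive law, any two coordinatewise nondecreasing square integrable functions have nonnegative covariance. In particular, tilting by $e^{h\cdot x}$ with $h\ge0$ makes the law stochastically larger.

The single step in the next lemma is a multivariate form of a comparison in Bayesian learning \cite{kartik}, and is related to the monotonicity argument of \cite{rvhphase}.

\begin{lemma}\label{l:super}
Let $u\in B\subset V$, and let $O\subset B^c$ contain every vertex of $B^c$ adjacent to $B$. Put $\mathcal{F}_k=\sigma(X_O,Y_{\le k})$ and let $\nu_k$ be the law of $X_B$ given $\mathcal{F}_k$. Let $h^+,h^-\ge0$ be vectors that depend only on $X_O$, and define probability measures $\nu_k^\pm\propto e^{\pm h^\pm\cdot x}\nu_k$. Then
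\[
S_k=\nu_k^+(x_u)-\nu_k^-(x_u)
\]
is a nonnegative $\mathcal{F}_k$-supermartingale. It changes only at steps with $i_k\in B$, and $S_0=[Q_{BB}^{-1}(h^++h^-)]_u$.
\end{lemma}

\begin{proof}
By \eqref{eq:post}, $\nu_k$ is a Gaussian law with precision $Q_{BB}$, reweighted by the likelihood factors attached to $B$. This gives the last sentence of the lemma.

Suppose $i=i_k\in B$ and condition on $\mathcal{F}_{k-1}$. Write $\ell(y\mid x_i)$ for the next factor. Let $f$ be bounded and nondecreasing. Then $\nu_k^+(f)=\varphi(Y_k)$, where
\[
\varphi(y)=\frac{\nu_{k-1}^+\big(f\,\ell(y\mid x_i)\big)}{\nu_{k-1}^+\big(\ell(y\mid x_i)\big)} .
\]
For $y'>y$, the ratio $\ell(y'\mid x_i)/\ell(y\mid x_i)$ is nondecreasing in $x_i$, so $\varphi$ is nondecreasing by FKG. A monotone likelihood ratio implies stochastic ordering, so $F(x_i)=\sum_y\varphi(y)\ell(y\mid x_i)$ is nondecreasing as well. Therefore
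\[
E[\nu_k^+(f)\mid\mathcal{F}_{k-1}]=\nu_{k-1}(F)\le\nu_{k-1}^+(F)=\nu_{k-1}^+(f).
\]
The inequality is reversed for $\nu^-$. Thus $\nu_k^+(f)-\nu_k^-(f)$ is a nonnegative supermartingale. Take $f=\ind\{x_u>z\}$ and integrate over $z$.
\end{proof}

Posterior covariances are nonnegative by FKG. Lemma~\ref{l:super} with $B=V$, $u=i$, $h^+=te_j$ and $h^-=0$ gives $E[S_N/t]\le(Q^{-1})_{ij}$. As $t\downarrow0$, $S_N/t$ tends to $\Cov(X_i,X_j\mid Y)$, and Fatou's lemma gives the covariance bound.

For the last claim, take $O=B^c$. Choose $h^+$ and $h^-$ so that $\nu_k^+$ and $\nu_k^-$ are the conditional laws with boundary values $X_O\vee\alpha_O$ and $X_O\wedge\alpha_O$. Both $\nu_N$ and $\tilde\mu^B$ lie stochastically between $\nu_N^-$ and $\nu_N^+$. The Wasserstein distance between their $i$th marginals is therefore at most $S_N$, while $S_0=\sum_jH^B_{ij}|X_j-\alpha_j|$. Average over $X_O$ given $Y$, using convexity of the distance, and then average over $Y$. \qed

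\section{Proof of Proposition \ref{p:cluster}}\label{a:cluster}

After rescaling, the spectrum of $Q$ lies in $[1/\chi,1]$ and $J_{ij}\le1$. Degrees are at most $\Delta=\Gamma(1)$. Suppose $X$ and $X'$ each have law $\pi$, with any dependence between them. Since $|D_A|^2\le2|X_A-\alpha_A|^2+2|X_A'-\alpha_A|^2$, the Cauchy--Schwarz inequality gives, for every fixed set $A$,
\begin{equation}
E\exp\Big(\frac{|D_A|^2}{16\chi}\Big)\le E\exp\Big(\frac{|X_A-\alpha_A|^2}{4\chi}\Big)\le2^{|A|/2}.\label{eq:gauss}
\end{equation}
This applies to the two draws in Section~\ref{s:clusters}, since $(X,Y)$ and $(X',Y)$ both follow the model. We also use that a graph of maximum degree $d$ has at most $d^{2m}$ connected sets of size $m$ through a given vertex, as seen by walking around a spanning tree.

\subsection{Swapping}

Let $\omega$ be the set of open edges and $p(x,x',\omega)$ the joint density given $Y$. \emph{Swapping} on $A$ exchanges $x_i$ and $x_i'$ for every $i\in A$. We write $x^A$ for the first field after the swap.

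We have $x_ix_j+x_i'x_j'=\frac12(x_i+x_i')(x_j+x_j')+\frac12D_iD_j$. So, apart from factors unchanged by any swap, a closed edge contributes $\exp(-J_{ij}|D_iD_j|/2)$ to $p$. An open edge contributes this amount multiplied by
\begin{equation}
\exp\{J_{ij}(D_iD_j)_+\}-1 .\label{eq:ratio}
\end{equation}
Hence \emph{$p$ is invariant under swapping on any union of clusters}. The sign of $D$ is constant on each cluster. Given $\omega$ and the unordered pairs $\{X_i,X_i'\}$, these signs are independent and uniform.

\subsection{One Ball}

Let $B=B(u,L)$ for an integer $L$, and let $\partial B$ be the set of vertices at distance $L+1$ from $u$. Say that $u$ \emph{escapes} if $\cl_u\not\subset B$. Take $O$ as in Lemma~\ref{l:super}, and let $\nu_k^\pm$ be the conditional laws on $B$ with boundary values $X_{\partial B}\pm L$. Call the resulting supermartingale $S_k(u)$.

In $Q_{BB}^{-1}=\sum_{q\geq0}(I-Q_{BB})^q$, the term of order $q$ has norm at most $(1-1/\chi)^q$. It does not connect $u$ to a vertex at distance $L$ unless $q\ge L$. Therefore
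\begin{equation}
S_0(u)\le s_L:=2L\Delta\chi\,\Gamma(L)e^{-L/\chi}.\label{eq:s0}
\end{equation}
We claim that, on the event that $|D_j|\le L$ for all $j\in\partial B$,
\begin{equation}
E\big[\,|D_u|\ind\{u\mbox{ escapes}\}\mid Y,X_O,X_O'\big]\le S_N(u).\label{eq:one}
\end{equation}

To see this, realize \eqref{eq:open} with independent standard exponential variables $e_{ij}$. Then $(D_u)_+\ind\{u\mbox{ escapes}\}$ equals $(D_u)_+$ times the indicator of a path from $u$ to $\partial B$ along which $J_{ij}(D_i)_+(D_j)_+>e_{ij}$. This is nondecreasing in $D$. Its conditional mean can therefore only increase when the boundary values of $X'$ are lowered to $X_{\partial B}-L$.

With these boundary values, every escaping cluster is positive. A cluster that does not escape can be swapped, so it contributes zero to the mean of $D_u$. The conditional mean of $(D_u)_+\ind\{u\mbox{ escapes}\}$ thus equals that of $D_u$, which is $\nu_N(x_u)-\nu_N^-(x_u)$. In the same way, the negative part contributes at most $\nu_N^+(x_u)-\nu_N(x_u)$. Adding the two bounds proves \eqref{eq:one}.

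\subsection{Many Balls}

Fix $m$ vertices at pairwise distances greater than $2L+2$, and put $\tau=e^{-L/(2\chi)}$. Assign each escaping vertex $u$ to the first of the following types that applies:
\begin{itemize}
\item[(I)] $|D_j|>L$ for some $j\in B(u,L+1)$;
\item[(II)] $|D_u|<\tau$;
\item[(III)] $|D_u|\ge\tau$.
\end{itemize}
Consider $q$ specified vertices $u_1,\dots,u_q$ among the $m$. By \eqref{eq:gauss} and a union bound, all have type I with probability at most
\[
\big\{\sqrt2\,\Gamma(L+1)e^{-L^2/(16\chi)}\big\}^q .
\]
A vertex of type II has an open edge with $|D_iD_j|\le\tau L$. Edges are independent given $D$, so all have type II with probability at most $(\Delta\tau L)^q$.

For type III, let $O$ be the complement of $\bigcup_lB(u_l,L)$. The processes $S_k(u_l)$ are nonnegative supermartingales for one filtration, and at most one of them changes at each step. \emph{Their product is therefore a supermartingale.} Given $(Y,X_O,X_O')$, the configurations in the different balls, together with their incident edges, are independent. By \eqref{eq:one} and \eqref{eq:s0}, all have type III with probability at most
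\[
\tau^{-q}\,E\prod_{l=1}^qS_N(u_l)\le(s_L/\tau)^q .
\]

By (A1), each of the three bounds is at most $e^{-Lq/(3\chi)}$ when $L$ is large. If all $m$ vertices escape, then at least $m/3$ share a type. Thus
\begin{equation}
P(\mbox{all $m$ vertices escape})\le3\cdot2^me^{-Lm/(9\chi)}.\label{eq:many}
\end{equation}

\subsection{Completion of the Proof}

Suppose $|\cl_i|>m\Gamma(2L+2)$ with $m\ge1$. Then every vertex of $\cl_i$ escapes. Take a maximal subset of $\cl_i$ that contains $i$ and has pairwise distances greater than $2L+2$. Every vertex of $\cl_i$ is within $2L+2$ of this subset. So the subset has more than $m$ points, and it is connected when points within distance $4L+5$ are joined. In that sense it contains a connected set of size $m$ through $i$. By \eqref{eq:many},
\[
P\big(|\cl_i|>m\Gamma(2L+2)\big)\le3\big\{2\,\Gamma(4L+5)^2e^{-L/(9\chi)}\big\}^m\le3e^{-m}
\]
for a suitable $L=L(\Gamma,\chi)$, again by (A1). For $0<a<1$, a union bound over connected sets and \eqref{eq:gauss} now give
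\[
P(\wt(\cl_i)>w)\le Ce^{-caw}+\sum_{1\le q\le aw}(\sqrt2\Delta^2)^qe^{-(1-a)w/(16\chi)} .
\]
A small fixed $a$ yields the first claim.

Given $Y$, the field $X^{\cl_i}$ has law $\mu$. If $\cl_i\subset B(i,r)$, its coordinates at $i$ and outside the ball are $(X_i',X_{B(i,r)^c})$, a pair whose law is the product of the marginals. The total variation distance is therefore at most $P(|\cl_i|>r\mid Y)$, and the second claim follows. \qed

\section{Proof of Proposition \ref{p:gibbs}}\label{a:gibbs}

Fix $Y$, $w\ge1$ and $0<a<1$. Expectations are conditional on $Y$ until the final paragraph. Let $\mathcal{G}$ be the event that every cluster has weight at most $w$, and put $\delta_Y=P(\mathcal{G}^c\mid Y)$.

For uniform signs $\sigma$, the Poincar\'e inequality on the discrete cube gives
\[
E\{F(\sigma)-F(-\sigma)\}^2\le4\Var F\le\sum_lE\{F(\sigma)-F(\sigma^{l})\}^2,
\]
where $\sigma^l$ has its $l$th sign reversed. The event $\mathcal{G}$ does not depend on the cluster signs. So, for $|f|\le1$,
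\begin{align}
\Var_\mu f&=\tfrac12E\{f(X)-f(X')\}^2\nonumber\\
&\le2\delta_Y+\tfrac12E\Big[\ind_{\mathcal{G}}\sum_{\cl}\{f(X)-f(X^{\cl})\}^2\Big].\label{eq:cube}
\end{align}

\subsection{The Cost of a Partial Swap}

Call $A\subset\cl_u$ \emph{admissible for $u$} if $|\cl_u|\le w$ and the set $F$ of open edges leaving $A$ satisfies $\sum_{\{i,j\}\in F}(1+|D_iD_j|)\le aw$. We claim that for every $\varphi\ge0$,
\begin{equation}
E\sum_{A\text{ admissible for }u}\varphi(X^A)\le2(e^2\Delta/a)^{aw}\mu(\varphi).\label{eq:partial}
\end{equation}

By \eqref{eq:ratio}, $p(x,x',\omega)\le e^{aw}p(x,x',\omega\setminus F)$. The set $A$ is a union of clusters of $\omega'=\omega\setminus F$, so the last density is unchanged by swapping on $A$. For fixed $(A,F)$, swapping on $A$ and deleting $F$ is injective and preserves Lebesgue measure. It remains to count the pairs $(A,F)$ that can lead to a given $\omega'$.

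Explore the cluster of $u$ in $\omega'\cup F$ by a fixed rule. At most $\Delta w$ edges are examined, and they include all of $F$. Given $\omega'$, the set $F$ is determined by the positions of its edges in this exploration. The number of choices is at most
\[
\sum_{j\le aw}\binom{\lfloor\Delta w\rfloor}{j}\le(e\Delta/a)^{aw}.
\]
Given $F$, the set $A$ is determined by whether it contains $u$. This proves \eqref{eq:partial}.

\subsection{Cutting a Cluster}

We use the ball-growing argument of \cite{awerbuch}. By (A1) there is an integer $t\geq1$ with $(1+a/\Delta)^t\ge\Gamma(2t)$. Put $R=2t$.

Start with $U=\cl$, and let $u$ be a vertex of largest weight in $U$. Since $\wt(U\cap B(u,2t))\le\Gamma(2t)\wt(\{u\})$, some odd $r<2t$ satisfies
\[
\wt(U\cap B(u,r+1))\le(1+a/\Delta)\wt(U\cap B(u,r-1)).
\]
Remove the piece $U\cap B(u,r)$ from $U$ and repeat. An edge from this piece to the rest of $U$ has its endpoints at distances $r$ and $r+1$ from $u$. Also, $1+|D_iD_j|$ is at most the average weight of the two endpoints. The sum of $1+|D_iD_j|$ over these edges is therefore at most $a$ times the weight of the piece.

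On $\mathcal{G}$ this produces at most $w$ pieces, with distinct centers $u_1,u_2,\dots$. The union $A_l$ of the first $l$ pieces is admissible for every vertex of $\cl$. The fields $X^{A_{l-1}}$ and $X^{A_l}$ agree outside $B(u_l,R)$.

\subsection{Completion of the Proof}

Let $f_u=E_\mu[f\mid X_{B(u,R)^c}]$ and $\varphi_u=(f-f_u)^2$, so that $\sum_u\mu(\varphi_u)=n\langle f,(I-P)f\rangle_\mu$. The function $f_{u_l}$ takes the same value at $X^{A_{l-1}}$ and $X^{A_l}$. Hence, on $\mathcal{G}$,
\[
\{f(X)-f(X^\cl)\}^2\le2w\sum_l\big\{\varphi_{u_l}(X^{A_{l-1}})+\varphi_{u_l}(X^{A_l})\big\}.
\]
Combining this with \eqref{eq:cube} and \eqref{eq:partial} gives
\begin{equation}
\Var_\mu f\le2\delta_Y+nK\langle f,(I-P)f\rangle_\mu,\qquad K=2w(e^2\Delta/a)^{aw}.\label{eq:wpi}
\end{equation}

The operator $P$ is an average of orthogonal projections, so $I-P^2\succeq I-P$. Let $|g|\le1$ and $v_m=\Var_\mu(P^mg)$. Applying \eqref{eq:wpi} to $P^mg$ gives $v_m-v_{m+1}\ge(v_m-2\delta_Y)/(nK)$. Thus
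\[
v_m\le2\delta_Y+e^{-m/(nK)} .
\]

By Proposition~\ref{p:cluster}, taking $w=C\log(n/\delta)$ makes $E\delta_Y\le\delta/4$, with $C$ independent of $a$. Since $a\log(e^2\Delta/a)\to0$ as $a\downarrow0$, we can choose $a$ so that $K\le C_\gamma(n/\delta)^{\gamma/2}$. Any $m\ge nK\log(2/\delta)$ then suffices. \qed

\section{Proof of Proposition \ref{p:online}}\label{a:online}

We first compare successive posteriors. A superscript $-i$ denotes the marginal on all coordinates except $i$.

\begin{lemma}\label{l:warm}
Let $i=i_k$ and $K\ge1$. The measures $(\mu_{k-1}^{-i}-K\mu_k^{-i})_+$ and $(\mu_k^{-i}-K\mu_{k-1}^{-i})_+$ each have expected total mass at most $CK^{-c}$.
\end{lemma}

\begin{proof}
Given $Y$, draw $X\sim\mu_{k-1}$ and $X'\sim\mu_k$ independently. Each has unconditional law $\pi$. If $(z,z')$ is obtained from $(x,x')$ by swapping at $i$, the likelihood factors cancel and
\[
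\mu_{k-1}(x)\mu_k(x')=\mu_k(z)\mu_{k-1}(z')\exp\Big(\sum_jJ_{ij}D_iD_j\Big).
\]
Restricted to the event that the exponential is at most $K$, the law of the swapped pair is at most $K\mu_k\otimes\mu_{k-1}$. The swap leaves the other coordinates unchanged. Both masses are therefore bounded by the conditional probability of the complementary event. The exponent is at most $\Delta|D_{B(i,1)}|^2$, so \eqref{eq:gauss} completes the proof.
\end{proof}

Let $U_k$ be the kernel in step 1 of the sampler, and put $\nu=\mu_{k-1}U_k$. Let $P_W$ be the Gibbs kernel in step 2, and let $T_W$ redraw the whole window exactly under $\mu_k$. Then
\begin{equation}
\|\nu P_W^m-\mu_k\|\le\|\nu T_W-\mu_k\|+\|\nu P_W^m-\nu T_W\|.\label{eq:step}
\end{equation}

The first term is the distance between the marginals of $\mu_{k-1}$ and $\mu_k$ on $W^c$. Its mean given $Y_{<k}$ is the distance between the conditional law of $(Y_k,X_{W^c})$ and the product of its marginals. Given $Y_{<k}$, the count $Y_k$ is generated from $X_{i_k}$ alone, so replacing $Y_k$ by $X_{i_k}$ can only increase this distance. Proposition~\ref{p:cluster}, applied to $\mu_{k-1}$, bounds the expectation by $Ce^{-cr}$.

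For the second term, Lemma~\ref{l:warm} shows that $\nu$ is at most $K\mu_k$ plus a measure of expected mass at most $CK^{-c}$. The expectation of this term is therefore at most
\[
CK^{-c}+K\,E\sup_{0\le g\le1}\mu_k\big(|P_W^mg-T_Wg|\big).
\]
Conditionally on the true $X_{W^c}$, the field $X_W$ and the counts again satisfy (A1)--(A3), with the same $\Gamma$ and $\chi$. Indeed, the precision is $Q_{WW}$, and a count attached outside $W$ has a likelihood factor that is constant in $X_W$. By Proposition~\ref{p:gibbs} with exponent $\gamma'$ and the Cauchy--Schwarz inequality, the last expectation is at most $\sqrt{\delta'}$ when
\[
m=\big\lceil C_{\gamma'}\,\Gamma(r)\{\Gamma(r)/\delta'\}^{\gamma'}\big\rceil .
\]

Thus \eqref{eq:step} has expectation at most $Ce^{-cr}+CK^{-c}+K\sqrt{\delta'}$. This is at most $\delta/N$ for
\[
r=\lceil C_1\log(N/\delta)\rceil,\qquad K=(N/\delta)^{C_2},\qquad\delta'=(N/\delta)^{-C_3},
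\]
where $C_1,C_2,C_3$ do not depend on $\gamma'$. By (A1), $\Gamma(r)\le C_{\gamma'}(N/\delta)^{\gamma'}$. A small enough $\gamma'$ gives $m\le C_\gamma(N/\delta)^\gamma$. Markov kernels contract total variation, so the error at any stage is at most the sum of the $N$ errors \eqref{eq:step}. \qed

\section{Proof of Proposition \ref{p:lik}}\label{a:lik}

\subsection{Fixed Parameters}

We use a standard particle sampler \cite{chopin,delmoral}, with a warm start analysis in the spirit of \cite{marion}. Put
\[
G_k(x)=E_{\mu_{k-1}}\big[\ell_k(Y_k\mid X_{i_k},Y_{<k})\mid X_{-i_k}=x_{-i_k}\big],\qquad r_k=Z_k/Z_{k-1}.
\]
Then $G_k/r_k$ is the density of $\mu_k^{-i_k}$ with respect to $\mu_{k-1}^{-i_k}$, and $\mu_{k-1}(G_kU_kf)=r_k\mu_k(f)$. Let $P_k$ be the block Gibbs kernel for $\mu_k$ on the whole graph.

Start with $M$ independent draws from $\pi$. At step $k$, let $\hat r_k$ be the average of $G_k$ over the particles. Let $\rho_k$ be the law obtained by selecting a particle with probability proportional to $G_k$ and applying $U_k$. Draw $M$ new particles independently from $\rho_kP_k^m$. Set $\rho_0=\pi$ and $\hat Z_k=\hat r_1\cdots\hat r_k$. Since $P_k$ preserves $\mu_k$, induction gives, for every data set,
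\begin{equation}
E[\hat Z_k\rho_k(f)\mid Y]=Z_k\mu_k(f).\label{eq:unbiased}
\end{equation}
In particular $\hat Z=\hat Z_N$ is unbiased, and a final particle $\xi$ satisfies $E[\hat Zf(\xi)\mid Y]=Z\mu(f)$.

Let $\Omega_k$ be the event that $\hat r_l\ge\{1-\delta/(4N)\}r_l$ for all $l\le k$. On this event $\hat Z_k\ge(1-\delta/4)Z_k$. So \eqref{eq:unbiased} gives $E[\ind_{\Omega_k}\rho_k(f)\mid Y]\le2\mu_k(f)$ for $f\ge0$. Let $g=\min(G_{k+1}/r_{k+1},K)$, and let $\bar g$ be its average over the particles drawn at step $k$. Then
\[
1-\hat r_{k+1}/r_{k+1}\le\{1-\mu_k(g)\}+\rho_k\big(|P_k^mg-\mu_k(g)|\big)+|\bar g-\rho_k(P_k^mg)| .
\]
On $\Omega_k$, the first term has expectation at most $CK^{-c}$ by Lemma~\ref{l:warm}. The second has expectation at most $2K\sqrt{\delta'}$ when $m\ge Cn^2/\delta'$, by Proposition~\ref{p:gibbs} with $\gamma=1$. The third has expectation at most $K/\sqrt M$. Markov's inequality gives
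\[
P(\Omega_N^c)\le\frac{4N^2}{\delta}\left(CK^{-c}+2K\sqrt{\delta'}+K/\sqrt M\right).
\]
This is at most $\delta/4$ when $K$, $1/\delta'$ and $M$ are suitable powers of $N/\delta$. By unbiasedness, $E|\hat Z/Z-1|=2E(1-\hat Z/Z)_+\le\delta$.

\subsection{Unknown Parameters}

We use importance sampling with estimated likelihoods, as in \cite{smc2}. Draw $\theta_1,\dots,\theta_{M'}$ independently from $\Pi$, and run the algorithm above at each with accuracy $\delta_1$. Select one run with probability proportional to its $\hat Z$, and return its parameter $\hat\theta$ and a final particle $\xi$.

Let $q(y)=\int Z_\theta(y)\Pi(d\theta)$, and let $\hat q(y)$ be the average of the $M'$ estimates. By \eqref{eq:unbiased}, $E[(\hat q/q)f(\hat\theta,\xi)\mid Y]$ is exactly the posterior mean of $f$. The total variation error is therefore at most
\[
e(Y)=E\big[|\hat q/q-1|\mid Y\big]\le2 .
\]
Let $\hat\Pi$ be the empirical law of the $\theta_j$, and write $P_\Pi=\int P_\theta\,\Pi(d\theta)$. Part (i) says that $\sum_yE|\hat Z_\theta(y)-Z_\theta(y)|\le\delta_1$ for each $\theta$. Hence
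\begin{equation}
\sum_yq(y)e(y)\le\delta_1+2E\|P_{\hat\Pi}-P_\Pi\|.\label{eq:avg}
\end{equation}
Partition $\Theta$ into at most $C_\Theta h^{-p}$ cells of diameter at most $h\le1$. By \eqref{eq:reg}, the last expectation is at most $2(bN)^bh+(C_\Theta h^{-p}/M')^{1/2}$. So \eqref{eq:avg} can be made smaller than any prescribed $\delta_2$ at cost polynomial in $nN/\delta_2$.

Comparing $P_{\theta_0}$ with the $P_\theta$ for $|\theta-\theta_0|\le\rho$, and using \eqref{eq:reg}, gives
\[
E_{\theta_0}e(Y)\le2(bN)^b\rho+b\rho^{-p}\delta_2 .
\]
Take $\rho=\delta/\{4(bN)^b\}$ and $\delta_2=\delta\rho^p/(2b)$. \qed

\medskip
To check \eqref{eq:reg}, consider \eqref{eq:scse} over $T$ periods, with $\eta+\kappa\le1$ and bounded initial values. Suppose that $\eta$, $\kappa$, $\sigma_\epsilon$, each $\alpha_i$ and the operator $Q^{-1/2}$ are uniformly bounded and Lipschitz in $\theta$. Build the latent variables for $\theta$ and $\theta'$ from the same standard Gaussians, and couple the counts optimally until they first differ. The chance of a difference is at most $\sum_{s,t}E|\lambda_\theta(s,t)-\lambda_{\theta'}(s,t)|$, with both intensities evaluated on the counts generated under $\theta$. We have $EY(s,t)=O(t)$ and $|\kappa^j-\kappa'^j|\le j|\kappa-\kappa'|$. Each term is thus $O(t^3|\theta-\theta'|)$, and the sum is $O(N^4|\theta-\theta'|)$.

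\section{Proof of Proposition \ref{p:hard}}\label{a:hard}

By \cite{cai}, an FPRAS for counting independent sets in bipartite graphs of maximum degree six would give one for \#BIS. Let $H$ be such a graph, with $m$ vertices, parts $U$ and $U'$, and $I(H)$ independent sets. As in \cite{gj}, we pass to an attractive binary model. For $\tau\in\{0,1\}^m$, the set $\{u\in U:\tau_u=1\}\cup\{v\in U':\tau_v=0\}$ is independent exactly when $\tau_u(1-\tau_v)=0$ on every edge. Hence
\begin{equation}
I(H)\le\sum_\tau\exp\Big(-b\sum_{uv\in H}\tau_u(1-\tau_v)\Big)\le I(H)+2^me^{-b}.\label{eq:bis}
\end{equation}
It suffices to approximate this sum for some $b\ge m+\log(1/\delta)$.

\emph{The prior.} Replace each edge of $H$ by a path of $L=\lceil C_1\log(m/\delta)\rceil$ edges. A ball of radius $r\le L$ has $O(r+1)$ vertices. For $r>L$, a ball has $O(L\min\{m,6^{r/L}\})$ vertices, and $m\le e^L$. So (A1) holds with $\Gamma(r)=Ce^{C\sqrt r}$ for an absolute constant $C$.

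Take $Q=\Lambda Q^0$, where $\Lambda$ is an integer and $Q^0$ has entries $-1/12$ on edges and $1$ on the diagonal at new vertices. Choose its diagonal at the original vertices so that the Schur complement on them has unit diagonal. That complement is then $I-j_LA_H$, where $A_H$ is the adjacency matrix of $H$. The Neumann series on a path shows that $12^{-L}\le j_L\le6^{-L}$ and that the chosen diagonal entries lie in $[1,1.05]$. Thus (A2) holds with $\chi=4$.

\emph{The data.} Observe only the original vertices, each with initial count $2\Lambda$ and new count $8\Lambda$. With $x=X_v-\log\Lambda$, the likelihood factor is an explicit constant times $\exp[\Lambda\{8\log(1+e^x)-e^x\}]$. Put
\[
\Phi(x)=8\log(1+e^x)-e^x-x^2/2+hx .
\]
We have $\Phi''(x)>0$ exactly when $8e^x>(1+e^x)^3$. This holds on one nonempty bounded interval, and $\Phi''<0$ outside its closure. We can therefore fix $h$ so that $\Phi$ has exactly two global maxima $x_0<x_1$, both nondegenerate.

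For any numbers $h_v$, a choice of $\alpha$ makes $Z$ an explicit constant times
\[
\int\exp\Big(\Lambda\sum_v\Phi(z_v)+\sum_vh_vz_v+\beta\sum_{uv\in H}z_uz_v\Big)dz,\qquad\beta=\Lambda j_L .
\]
Take the least $\Lambda$ for which $b=\beta(x_1-x_0)^2\ge m+\log(1/\delta)$. Then $\beta=O(m+\log(1/\delta))$, and $\Lambda\ge c\,6^L$ is polynomial in $m/\delta$.

\emph{The approximation.} Suppose $h_v=O(\beta)$, and round each $z_v$ to the nearer of $x_0$ and $x_1$, at distance $d_v$. This changes the last two sums by $O(\beta\sum_v(d_v+d_v^2))$, while $\Phi(z_v)\le\max\Phi-cd_v^2$. On each of the $2^m$ rounding cells, the integral is thus bounded above and below by products of one-dimensional integrals. By Laplace's method it equals, up to an explicit constant,
\[
\Big\{1+O\Big(\frac{m\beta}{\sqrt\Lambda}\Big)\Big\}\sum_\tau\prod_v\frac{e^{h_vx_{\tau_v}}}{|\Phi''(x_{\tau_v})|^{1/2}}\exp\Big(\beta\sum_{uv\in H}x_{\tau_u}x_{\tau_v}\Big).
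\]
The relative error is at most $\delta$ when $C_1$ is large. The logarithm of the summand is $b\sum_{uv}\tau_u\tau_v$ plus an affine function of $\tau$. So we can choose $h_v=O(\beta)$ to make the summand proportional to the one in \eqref{eq:bis}. All real constants are needed to only polynomially many bits. An FPRAS for $Z$ therefore approximates $I(H)$ to relative error $O(\delta)$ in polynomial time. \qed

\end{document}
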